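# Hiding Batched Tasks When No One Else Delays: A Trichotomy for Markov-Modulated Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person who writes under several pseudonyms can be unmasked if she completes her tasks in batches. She can delay her posts, but most of the people she hopes to blend in with will not delay theirs. We determine when such a lone user can stay hidden forever without fake posts. We model the daily post counts of the user and of the crowd as finite-state Markov-modulated processes with equal rates, exponential tails and a mild positivity property. The user knows both laws, observes her own state, and may start writing a finite time before she starts posting.

There are three regimes. If the two processes have the same *Perron function*, the growth rate of the generating function of their counts, then bounded average delay gives one-sided $\varepsilon$-privacy for her entire infinite record. If the Perron functions differ but the long-run covariances agree, then average delay $\Omega(\log T)$ over $T$ days is necessary, and polylogarithmic delay brings her record within any fixed total variation distance of the crowd's. If the covariances differ, she is detected with probability one however long she delays. In this last regime, when a fraction $\alpha$ of the crowd also adopts a defense, the best pure privacy parameter is exactly $\ln(1/\alpha)$. Our mechanisms are online and keep each pseudonym's posts in order.

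## 1 Introduction

Reviewers, Wikipedia editors and holders of cryptocurrency often act under several pseudonyms. Goldberg, Fanti and Shah [1] showed that such users tend to *batch* their work, and that the resulting timestamps can link their pseudonyms. Fake posts are unacceptable in these settings, so they proposed random delays. They found the best independent delays for hiding one batched pair of comments, at an expected delay of order $1/\varepsilon$ for small $\varepsilon$.

Their guarantee compares two inputs that both pass through the mechanism. A real user faces a harder comparison. She batches for years, and the ordinary users she wants to resemble post immediately. Her delays must therefore remove the traces of batching and leave no trace of their own. The effect of partial adoption is left open in [1], as are correlated delays and the preservation of order.

We ask which habits a user can conceal by herself, forever, and at what cost in delay. For Markov-modulated activity with equal rates, under the assumptions of Section 3, the answer is as follows.

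| User compared with crowd | Average delay over $T$ days for lifetime privacy |
|---|---|
| Same Perron function | $O(1)$, with pure one-sided privacy |
| Different Perron functions, same covariance | Between $\Omega(\log T)$ and $(\log T)^{O(1)}$, with failure probability $\delta>0$ |
| Different covariances | No delay suffices |

**Our contributions.**

- We show that the Perron function is a complete invariant for what a lone user can hide with bounded average delay. When the functions agree, delay $O(1+\log(1/\varepsilon))$ hides all her batches at once, at no cost to anyone else (Theorem 2).
- We prove that when the Perron functions differ, every online mechanism with average delay $o(\log T)$ is detected with probability one (Theorem 3). Matching any finite number of the crowd's cumulants does not prevent this.
- We give an online mechanism that needs only the means and covariances to match, and has polylogarithmic average delay (Theorem 4). The covariance condition is necessary (Theorem 5).
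- When the covariances differ, we determine exactly how privacy depends on the adoption rate (Corollary 6).

We do not determine the power of the logarithm in the middle regime.

## 2 Related Work

We take the delay-only model from [1]. Its privacy notion builds on one-sided differential privacy [2]. The main guarantee of [1] is worst-case and protects one pair. Ours is distributional, as in Appendix C of [1] and in Pufferfish privacy [3], and protects a whole lifetime. Neither guarantee implies the other.

In traffic analysis, counts over long windows are known to expose correlated streams when delays are bounded [4, 5]. Our lower bounds allow unbounded and adaptively chosen delays. Soltani et al. [6] replace the timing of a Poisson flow by an independent Poisson pattern, using a buffer of order $\sqrt T$ for a fixed horizon $T$. We borrow their idea of filling a buffer by slowing down imperceptibly.

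Burke [7] showed that the $M/M/1$ queue preserves the Poisson process. Berman and Westcott [8] proved that, in a large class of stationary queues with renewal input, a renewal output must have the same interval distribution. This is the closest precedent we know for Theorem 3, which is quantitative and covers arbitrary online mechanisms. Klatt et al. [9] study when stationary transports preserve asymptotic variance.

The Perron function is analogous to the $\beta$-function of a Markov chain. Parry and Tuncel [10] asked whether that function classifies chains up to finite equivalence, and Marcus and Tuncel [11] showed that it does not. Theorem 2 is a positive result of the same kind for queues. Its proof uses the intertwining matrices of that literature, Pólya's positivity argument [12], and the sampling rule of Diaconis and Fill [13].

The coupling of Komlós, Major and Tusnády [14] keeps two random walks with equal mean and variance within logarithmic distance. This order is optimal by Bártfai's large-deviation argument [15]. That coupling looks far into the future, so it cannot serve as a posting mechanism. Theorem 4 is an online, one-sided counterpart for the *expected* distance.

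## 3 Problem Formulation

Time is divided into days, where a day stands for the resolution of the public timestamps. There are $d$ pseudonyms. For $x\in\mathbb Z_+^d$ we write $|x|=\sum_a x_a$ and $z^x=\prod_a z_a^{x_a}$. The unit vectors are $e_a$, and vector inequalities are coordinatewise.

**Comment Arrivals.** A *source* $A$ has a finite set of phases. From phase $J_{t-1}=j$ it moves to $J_t=j'$ and produces comment counts $\xi_t=x$ with probability $A(j;j',x)$. This is a discrete-time batch Markovian arrival process [17]. Define the matrix
$$A(z)_{jj'}=\sum_x A(j;j',x)z^x .$$
Throughout, every source satisfies three conditions.

1. The phase chain is irreducible and starts in its stationary law $\varpi_A$.
2. The series $A(z)$ converges on a polydisc of radius greater than $1$.
3. Every possible phase transition has positive probability with $x=0$ and with each $x=e_a$.

For $z\in[0,1]^d$, the *Perron function* $\beta_A(z)$ is the spectral radius of $A(z)$. For $z>0$ it equals $\lim_n(\mathbb E z^{\xi_1+\dots+\xi_n})^{1/n}$. If days are i.i.d., it is the generating function of one day. The gradient and Hessian of $\theta\mapsto\ln\beta_A(e^\theta)$ at $0$ are the *rate* and the long-run *covariance* $\Sigma_A$.

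**Batching.** The user follows a source $A$. If the pseudonyms instead belonged to ordinary members of the crowd, they would follow a source $B$, with phases $I_t$, and would post immediately. We assume that both sources have the same rate $\lambda$. Otherwise the user either posts at a visibly wrong rate or falls behind linearly.

**Comment Posting Mechanism.** The pseudonyms start posting on day $1$. The user may start writing $L<\infty$ days earlier, and we call $L$ her *head start*. Let $X_t$ count all comments written by day $t$, and let $Y_t$ count those posted, with $Y_0=0$. A mechanism is *valid* if it meets three requirements.

1. (*Delay only, no fake data*) $Y_{t-1}\le Y_t\le X_t$.
2. (*Online*) $Y_t$ depends only on the arrivals and phases up to day $t$ and on private randomness.
3. (*Eventual release*) Almost surely, every comment is posted.

The mechanism may depend on $A$ and $B$. It is *order-preserving* if each pseudonym posts its oldest comments first.

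**Privacy.** The adversary sees the entire sequence $(Y_t)_{t\ge1}$. Let $P$ be its law for the user and $P_B$ its law for the crowd.

**Definition (Lifetime privacy).** A mechanism is *$(\varepsilon,\delta)$-private* if $P(E)\le e^\varepsilon P_B(E)+\delta$ for every event $E$. It is *detected* if some event has $P(E)=1$ and $P_B(E)=0$.

As in [1], the inequality is one-sided: it limits the evidence that the user differs from the crowd.

**Utility.** The backlog is $Q_t=X_t-Y_t$, and our cost is
$$D(T)=\frac1T\sum_{t=0}^{T-1}\mathbb E|Q_t| .$$
Each waiting comment adds one unit to the sum per day. Thus $D(T)/|\lambda|$ is the average delay per comment accrued during these days.

**Example: three ways to batch.**

- *Rescheduling.* Suppose the source $A$ arises from $B$ by moving each comment at most $g$ days, as batching does in [1]. The limit formula gives $\beta_A=\beta_B$. Equality also holds when $A$ is the time reversal of $B$, because $A(z)$ is then similar to the transpose of $B(z)$.
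- *Batches that pairwise statistics miss.* Let the crowd's days be i.i.d. uniform on $\{0,1\}^3$. Let the user's days be i.i.d. with probabilities $(1-\vartheta(-1)^{|x|})/8$, where $0<\vartheta<1$. She uses all three pseudonyms together unusually often. Here $\beta_A\ne\beta_B$ but $\Sigma_A=\Sigma_B$.
- *Shared sessions.* Let the crowd's two pseudonyms be independent Poisson streams. Let the user have the same marginals, with a fixed fraction of her comments arriving in simultaneous pairs. Here $\Sigma_A\ne\Sigma_B$.

## 4 Theoretical Results

Section 4.1 gives a framework for imitating the crowd. Sections 4.2–4.4 treat the three regimes, and Section 4.5 treats partial adoption. Constants $c,C>0$ depend only on $A$ and $B$, and may change from line to line.

### 4.1 Algorithmic Framework

The mechanism simulates a *crowd history* $H=(i_0,(i_1,y_1),\dots,(i_t,y_t))$ of phases and daily counts. We write $p_B(H)$ for its probability under $B$. The mechanism also keeps a *working stock* $V\in\mathbb Z_+^d$ of unposted comments.

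A *plan* specifies a set of *good* histories, closed under prefixes. To each history of length zero, and to each one-day extension of a good history, it assigns a probability distribution $\pi_H(j,x)$ of the user's phase and working stock. We identify $\pi_H$ with its row vector of generating functions. For good $H$, put
$$N_H(z)=\sum_{i',y}B(i_t;i',y)\,z^y\,\pi_{H(i',y)}(z).$$
The *defect* at $H$ is the $\ell^1$ norm of the coefficients of $N_H-\pi_HA$. It compares the stock that tomorrow's plan needs with the stock that tomorrow's arrivals supply.

> **Algorithm 1: Planned Delay Mechanism**
>
> On each day:
> 1. If the current history $H$ is not good, abort.
> 2. Observe the new phase $j'$ and the arrivals $\xi$. Set $u=V+\xi$.
> 3. Choose $(i',y)$, with $y\le u$, with probability
> $$\frac{B(i_t;i',y)\,\pi_{H(i',y)}(j',u-y)}{\max\{N_H(j',u),\,(\pi_HA)(j',u)\}} .$$
> With the remaining probability, abort.
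> 4. Post the $y_a$ oldest comments of each pseudonym $a$. Set $V=u-y$ and append $(i',y)$ to $H$.
>
> After an abort, post everything and add no further delay.

**Theorem 1 (Privacy of Planned Mechanisms).** *Suppose that at some time $t$, for all $H,j,x$,*
$$\Pr[\text{no abort},\,H_t=H,\,J_t=j,\,V_t=x]\le e^{\varepsilon}p_B(H)\,\pi_H(j,x).\tag{1}$$
*Then (1) holds at all later times. If every defect is at most $\eta$, step 3 aborts on any given later day with probability at most $e^\varepsilon\eta$.*

The proof is in Appendix A.1. Designing a mechanism thus reduces to finding a plan with small defect and small mean stock.

### 4.2 What Bounded Delay Can Hide

**Theorem 2 (Imitation with Bounded Delay).** *Suppose $\beta_A=\beta_B$ on $[0,1]^d$. For every head start $L\ge0$ there is a valid, order-preserving, $(Ce^{-cL},0)$-private mechanism with $\sup_t\mathbb E|Q_t|\le C(1+L)$.*

The proof, in Appendix A.2, constructs a plan with zero defect that depends only on the current simulated phase.

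For the converse, let $\mathrm{TV}_T$ be the total variation distance between $P$ and $P_B$ on the first $T$ days.

**Theorem 3 (Rigidity).** *Suppose $\beta_A\ne\beta_B$ somewhere on $[0,1]^d$. Every valid mechanism satisfies*
$$1-\mathrm{TV}_T\le C\,\frac{1+D(T)}{\ln T}\qquad\text{for all }T\ge2 .$$
*In particular, a mechanism with $D(T)=o(\log T)$ is detected, and an $(\varepsilon,\delta)$-private mechanism has $D(T)\ge c(1-\delta)e^{-\varepsilon}\ln T-1$.*

*Proof sketch.* If the user has long quiet spells more often than the crowd, her queue runs dry and the adversary sees them. If she has them less often, she must manufacture some, and the adversary can then infer that her backlog has grown. But while her output looks like the crowd's, the adversary's estimate of her backlog is nearly a nonnegative martingale. Such a process cannot keep jumping while it stays small. The full proof is in Appendix A.3.

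Together, Theorems 2 and 3 show that a lone user can escape detection with bounded average delay **if and only if** $\beta_A=\beta_B$.

### 4.3 What Slowly Growing Delay Can Hide

**Theorem 4 (Imitation with Polylogarithmic Delay).** *Suppose $\Sigma_A=\Sigma_B$. For every $\delta>0$ there is a valid, order-preserving, $(0,\delta)$-private mechanism, with a head start depending on $\delta$, such that*
$$\mathbb E|Q_t|\le C_\delta+C(\ln t)^{2d+11}\qquad\text{for all }t\ge1 .$$

*Proof sketch.*

- On each day, the mismatch between $A$ and $B$ adds a signed error to the plan. As in Lindeberg's replacement method, its moments of order $0$, $1$ and $2$ vanish.
- By weakly correlating the plan with the posted counts, we spread an error of age $n$ over a distance of about $\sqrt n/\log T$, in the positive direction only. Its mass then decays like $n^{-3/2}$, up to logarithms.
- With high probability, all the errors together are dominated by a heavy-tailed distribution with polylogarithmic mean. Building the stock from this distribution keeps the plan nonnegative.

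The full proof is in Appendix A.4.

Some $\delta>0$ is needed in general. Since $\mathbb Ez^{Y_t}\ge\mathbb Ez^{X_t}$ on $[0,1]^d$, pure privacy forces $\beta_A\le\beta_B$ there.

### 4.4 Impossibility at Any Delay

**Theorem 5 (Covariance Cannot Be Hidden Alone).** *If $\Sigma_A\neq\Sigma_B$, every valid mechanism is detected. This remains true if the mechanism knows all future arrivals.*

The proof is in Appendix A.5.

### 4.5 Partial Adoption

Suppose now that, with probability $\alpha\in(0,1]$, the crowd's pseudonyms also pass through a valid mechanism of our choice, with output law $P'$. Privacy is then measured against $\alpha P'+(1-\alpha)P_B$ in place of $P_B$.

**Corollary 6 (Privacy and the Adoption Rate).** *Let $\Sigma_A\ne\Sigma_B$ and $0\le\delta\le1-\alpha$. The smallest achievable $\varepsilon$ is exactly $\ln\frac{1-\delta}{\alpha}$, and it is attained with $D(T)=O(\sqrt T)$. If only $\beta_A\ne\beta_B$, the same lower bound on $\varepsilon$ holds whenever $D(T)=o(\log T)$.*

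The proof is in Appendix A.6.

## 5 Practical Considerations for Implementation

**The head start.** Theorem 2 gives a finite lifetime $\varepsilon$ even when $L=0$. Some head start is generally needed to make $\varepsilon$ small. Without one, a user who is more likely than the crowd to write nothing on day $1$ cannot conceal that fact.

**Knowledge of the sources.** Both constructions need exact models of $A$ and $B$ and access to the user's phase. Their constants may be large, and we have not tested them on data. The lower bounds hold even when the user has all this knowledge.

## 6 Discussion

**The middle regime.** Theorems 3 and 4 leave a gap between $\log T$ and a fixed power of $\log T$. We do not know whether logarithmic delay is attainable, nor exactly when $\delta$ can be zero.

**Ordering.** Our mechanisms preserve order within each pseudonym. They do not preserve the interleaving of different pseudonyms, which can itself reveal batching.

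**Hidden phases.** It would be useful to know whether Theorems 2 and 4 extend to a mechanism that sees only the counts. For i.i.d. days there is no difference.

# Appendices

## A Proofs

Let $\mathcal F_t$ contain the arrivals, phases and private randomness up to day $t$. We use the following standard facts for both sources.

For $z\in[0,1]^d$, the matrix $A(z)$ is irreducible by condition 3. By the Perron–Frobenius theorem, $\beta_A(z)$ is an algebraically simple eigenvalue with positive eigenvectors, and $\operatorname{adj}(\beta_A I-A)$ has positive entries. Near $z=\mathbf 1$, this eigenvalue and its eigenvectors extend holomorphically. A right eigenvector $r$ satisfies
$$\mathbb E[z^{X_{t+n}-X_t}r_{J_{t+n}}(z)\mid\mathcal F_t]=\beta_A(z)^n\,r_{J_t}(z).$$
Taking $z=e^{\mathrm i\theta/\sqrt n}$ gives the central limit theorem, with covariance $\Sigma_A$, from any starting phase. For a fixed $z\in(0,1]^d$, the identity gives
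$$C^{-1}\beta_A(z)^n\le\mathbb E[z^{X_{t+n}-X_t}\mid\mathcal F_t]\le C\beta_A(z)^n.\tag{2}$$
The Poisson equation of the phase chain has a solution $\psi_A\ge0$, for which
$$\mathbb E\big[|X_{t+n}-X_t|+\psi_A(J_{t+n})\mid\mathcal F_t\big]=n|\lambda|+\psi_A(J_t).\tag{3}$$

Finally, put
$$\gamma_R(z_a)=\frac1{1+R(1-z_a)},\qquad \Gamma_R(z)=\prod_a\gamma_R(z_a).$$
These are the generating functions of one and of $d$ independent geometric variables with mean $R$.

### A.1 Proof of Theorem 1 (Privacy of Planned Mechanisms)

By (1) and the Markov property, the probability of reaching step 3 with values $(H,j',u)$ is at most $e^\varepsilon p_B(H)(\pi_HA)(j',u)$. Multiplying by the probability in step 3 gives (1) at time $t+1$.

The probability of aborting from $(H,j',u)$ is at most $e^\varepsilon p_B(H)\,(\pi_HA-N_H)_+(j',u)$. These bounds sum to at most $e^\varepsilon\eta$. ∎

### A.2 Proof of Theorem 2 (Imitation with Bounded Delay)

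Write $\beta=\beta_A=\beta_B$. Fix an open polydisc of radius greater than $1$ on which $A$ and $B$ converge. Let $\mathcal O$ be the integral domain of holomorphic functions on it with real Taylor coefficients.

**Lemma 7.** *There is a matrix $W$ over $\mathcal O$ with $WA=BW$ whose entries are positive on $[0,1]^d$.*

*Proof.* Let $\chi_A,\chi_B\in\mathcal O[s]$ be the characteristic polynomials. Let $q$ be their monic greatest common divisor over the fraction field of $\mathcal O$.

Off the zero set of some nonzero element of $\mathcal O$, the roots of $q$ are eigenvalues of $A(z)$, so the coefficients of $q$ are locally bounded. By Riemann's extension theorem they belong to $\mathcal O$. Since $q$ is monic, it divides both $\chi_A$ and $\chi_B$ in $\mathcal O[s]$. Bézout's identity gives $q(\beta(z))=0$ on a dense subset of $[0,1]^d$, and hence on all of it by continuity.

Let $U$ be the all-ones matrix of the appropriate shape. Integrating around all roots of $q$, define
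$$W=\frac1{2\pi \mathrm i}\oint(1+s)^n\,\frac{\operatorname{adj}(sI-B)\,U\operatorname{adj}(sI-A)}{q(s)}\,ds .$$
This is the coefficient of $s^{-1}$ in the expansion at infinity, so its entries lie in $\mathcal O$. Moreover,
$$BW-WA=\frac1{2\pi \mathrm i}\oint(1+s)^n\,\frac{\chi_A\operatorname{adj}(sI-B)\,U-\chi_B\,U\operatorname{adj}(sI-A)}{q(s)}\,ds=0,$$
because this integrand is a polynomial in $s$.

On $[0,1]^d$, the root $\beta$ is simple and is the largest real root of $q$. Thus $q'(\beta)>0$. Every other root satisfies $|1+s|<1+\beta$. By compactness there is $\vartheta<1$ such that, for all $z$ in the cube, the other roots lie strictly inside the circle $|1+s|=\vartheta(1+\beta)$. Separating the residue at $\beta$ gives, uniformly on the cube,
$$(1+\beta)^{-n}W=\frac{\operatorname{adj}(\beta I-B)\,U\operatorname{adj}(\beta I-A)}{q'(\beta)}+O(\vartheta^n).$$
The first term is continuous and positive, so a large $n$ works. ∎

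**Lemma 8.** *For suitable $R$ and $N$, all Taylor coefficients of all entries of $\Gamma_R^NW$ are positive.*

*Proof.* Choose $R$ so that $b=1+1/R$ is below the radius of the polydisc and $W>0$ on $[0,b]^d$. Let $g_x$ be the coefficients of $\Gamma_R^N$, extended by zero outside $\mathbb Z_+^d$. Put $\phi(k)=k/(k+N-1)$. The negative binomial formula gives
$$\frac{g_{x-v}}{g_x}=b^{|v|}\prod_a\prod_{l=0}^{v_a-1}\phi\big((x_a-l)_+\big).$$
The function $\phi$ takes values in $[0,1]$ and is $\frac1{N-1}$-Lipschitz. So this ratio is within $b^{|v|}|v|^2/(N-1)$ of $\prod_a(b\phi(x_a))^{v_a}$. Summing against the coefficients of $W$, we get
$$\frac{[z^x](\Gamma_R^NW)}{g_x}=W\big(b\phi(x_1),\dots,b\phi(x_d)\big)+O(1/N)$$
uniformly in $x$. This is positive for large $N$. ∎

**The plan.** Let $\Pi=\Gamma_R^NW$, so that $\Pi A=B\Pi$. The vector of row sums of $\Pi(\mathbf 1)$ is fixed by $B(\mathbf 1)$, and is therefore constant. Rescale $\Pi$ so that this constant is $1$. Each row is then a probability distribution $\Pi(i;j,x)$ with exponential tails.

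Declare all histories good, and let $\pi_H$ be the row indexed by the last phase of $H$. Every defect is zero.

**The start.** Put $\mu(i,j,x)=\varpi_B(i)\Pi(i;j,x)$. Its $j$-marginal is invariant under $A(\mathbf 1)$, so it equals $\varpi_A$. On day $0$, draw $(i_0,V)$ from $\mu$ conditioned on $j=J_0$. Set $V_0=V$ if $V\le X_0$, and $V_0=0$ otherwise.

For a fixed $b>1$ close to $1$, the exponential tails and (2) give
$$\Pr[V_a>X_{0,a}]\le\mathbb E\,b^{V_a-X_{0,a}}\le Ce^{-cL}.$$
Since $\min_{i,j}\mu(i,j,0)>0$, the law of $(i_0,J_0,V_0)$ is at most $(1+Ce^{-cL})\mu$.

By Theorem 1, the mechanism never aborts and $P\le(1+Ce^{-cL})P_B$. The backlog is $Q_t=X_0-V_0+V_t\ge0$, and (1) gives $\mathbb E|Q_t|\le|\lambda|L+C$. Each pseudonym posts infinitely often, oldest comments first, so every comment is released. ∎

### A.3 Proof of Theorem 3 (Rigidity)

By continuity, fix $z\in(0,1)^d$ with $\beta_A(z)\ne\beta_B(z)$, and put $b=\min_az_a$. Let $K\ge1$ and $n=\lceil C_1K\rceil$, where $C_1$ is a large constant.

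In this proof, $H$ denotes a *visible* history $(Y_1,\dots,Y_t)$, and $H'$ denotes its extension by $n$ days. Put $\omega(H)=\min\{P(H),P_B(H)\}$. When $\omega(H)>0$, let $\tau(H)$ be the total variation distance between the two conditional laws of $H'$.

**Step 1: the estimated backlog has almost no upward drift.** Define
$$m(H)=\mathbb E\big[|Q_t|+\psi_A(J_t)\mid H\big]-\mathbb E_B[\psi_B(I_t)\mid H]+\max\psi_B ,$$
where the middle term is $0$ if $P_B(H)=0$. Then
$$\mathbb E[|Q_t|\mid H]\le m(H)\le\mathbb E[|Q_t|\mid H]+C.$$
Let $\Delta Y=Y_{t+n}-Y_t$ and $\Psi(H')=|\Delta Y|+\mathbb E_B[\psi_B(I_{t+n})\mid H']\ge0$. Applying (3) to both sources gives
$$\mathbb E[m(H')\mid H]-m(H)=\mathbb E_B[\Psi\mid H]-\mathbb E[\Psi\mid H]\le Cn\sqrt{\tau(H)}.\tag{4}$$
For the inequality, sum $\Psi$ against the positive part of $P_B(\cdot\mid H)-P(\cdot\mid H)$, and use Cauchy–Schwarz with $\mathbb E_B[\Psi^2\mid H]\le Cn^2$.

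**Step 2: the estimate must sometimes jump.** Let $p(H)=\Pr[m(H')\ge m(H)+1\mid H]$. We claim that
$$m(H)\le K\quad\Longrightarrow\quad\tau(H)+p(H)\ge e^{-C_2K}.\tag{5}$$

Suppose first that $\beta_A(z)>\beta_B(z)$. We have $\Delta Y\le Q_t+X_{t+n}-X_t$. By (2) and Jensen's inequality,
$$C\beta_B^n+\tau\ge\mathbb E[z^{\Delta Y}\mid H]\ge C^{-1}b^K\beta_A^n .$$

Suppose instead that $\beta_A(z)<\beta_B(z)$. We have $\Delta Y+Q_{t+n}\ge X_{t+n}-X_t$. Applying Jensen's inequality conditionally on $H'$,
$$C\beta_A^n\ge\mathbb E\big[z^{\Delta Y}b^{m(H')}\mid H\big]\ge b^{K+1}\big(C^{-1}\beta_B^n-\tau-p\big).$$

In both cases, (5) follows once $C_1$ is large enough.

**Step 3: a potential function.** We use $e^{-v}\ge1-v+e^{-1}\mathbf 1_{v\ge1}$ with $v=m(H')-m(H)$. We also have
$$\omega(H')\ge\omega(H)\min\{P(H'\mid H),P_B(H'\mid H)\}.$$
Together with (4) and (5), these give
$$\sum_{H'}\omega(H')e^{-m(H')}\ge\omega(H)\Big(e^{-m(H)}+e^{-C_3K}\mathbf 1_{m(H)\le K}-Cn\sqrt{\tau(H)}\Big).\tag{6}$$

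Assume $T\ge4n$, and let $N=\lfloor T/n\rfloor-1$. By averaging, there is an offset $0\le o<n$ with $\sum_{k<N}\mathbb E|Q_{o+kn}|\le2ND(T)$. The sums below run over all $H$ of lengths $o+kn$ with $0\le k<N$.

At each length, the weights $\omega(H)$ add up to at least $1-\mathrm{TV}_T$. Markov's inequality therefore gives
$$\sum\omega(H)\mathbf 1_{m(H)\le K}\ge N\Big(1-\mathrm{TV}_T-\frac{2D(T)+C}{K}\Big).$$

Two laws at distance $\tau$ have Hellinger affinity at most $1-\tau^2/2$. Telescoping the affinity of $P$ and $P_B$ over these lengths, and using $\omega\le\sqrt{PP_B}$, gives $\sum\omega(H)\tau(H)^2\le2$. By Hölder's inequality, $\sum\omega(H)\sqrt{\tau(H)}\le2N^{3/4}$.

Now sum (6). The terms $\omega e^{-m}$ telescope, and their total at any one length lies in $[0,1]$. Hence
$$1-\mathrm{TV}_T\le\frac{2D(T)+C}{K}+Cn\,e^{C_3K}N^{-1/4}.$$
Taking $K=(\ln T)/(8C_3)$ proves the bound for large $T$. Enlarging $C$ covers the remaining $T$.

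If $D(T)=o(\log T)$, then $\mathrm{TV}_T\to1$, so $P$ and $P_B$ are mutually singular. Finally, $(\varepsilon,\delta)$-privacy implies
$$1-\mathrm{TV}_T\ge e^{-\varepsilon}\sum_H\min\{P(H),e^\varepsilon P_B(H)\}\ge e^{-\varepsilon}(1-\delta),$$
where the sum is over histories of length $T$. ∎

### A.4 Proof of Theorem 4 (Imitation with Polylogarithmic Delay)

We first build a plan for a finite horizon, and then join such plans together.

**Lemma 9.** *Suppose $\Sigma_A=\Sigma_B$. For all large $T$ there is a plan for $T$ days such that:*

1. *from any starting phase, the crowd's history stays good with probability at least $1-T^{-2}$;*
2. *every defect is at most $T^{-3}$;*
3. *every $\pi_H$ has phase marginal $\varpi_A$ and mean stock at most $C(\ln T)^{2d+7}$.*

We prove the lemma in Sections A.4.1–A.4.5. Put
$$\ell=\ln T,\qquad m=\lceil4\ell\rceil,\qquad\rho=\ell^{2d+6},\qquad R_n=\sqrt n/\ell,\qquad S_n=\max\{R_n,\rho\}.$$

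#### A.4.1 Two coefficient bounds

For power series, write $F\ll G$ if $|F_x|\le G_x$ for all $x$. Define the submultiplicative norms
$$\|F\|=\sum_x|F_x|,\qquad \|F\|_R=\sum_x|F_x|(1+1/R)^{|x|}.$$
The form of the geometric coefficients gives
$$F\,\Gamma_R\ll\|F\|_R\,\Gamma_R.\tag{7}$$

For $S\ge1$, let $\mathbb D_S$ be the closed polydisc of radius $1+1/(2S)$, and let $\mathbb T_S$ be the torus of that radius. On $\mathbb D_S$ we have $|\gamma_R(z_a)|\le2$ whenever $R\le S$.

By Parseval's identity, the mean of $|\Gamma_S|^2$ on $\mathbb T_S$ is $(S+3/4)^{-d}$. Let $\langle\cdot\rangle_S$ denote the average on $\mathbb T_S$ with weight proportional to $|\Gamma_S|^2$. If $F$ is holomorphic near $\mathbb D_S$, Cauchy's formula gives
$$|F|\le G\,|\Gamma_S|^2\ \text{ on }\mathbb T_S\quad\Longrightarrow\quad F\ll2^d\langle G\rangle_S\,\Gamma_{2S}.\tag{8}$$

#### A.4.2 Localizing near $z=\mathbf 1$

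The eigenvectors are known to be holomorphic near $\mathbf 1$, but not on the whole polydisc. We therefore replace $z$ by a power series $\tilde z$ that stays near $\mathbf 1$. Define
$$w_a=1-\gamma_\rho(z_a),\qquad\chi_a=1-w_a^m,\qquad u_a=(1-z_a)\chi_a=\frac1\rho\sum_{k=1}^mw_a^k,\qquad\tilde z_a=1-u_a .$$
On $\mathbb D_\rho$ we have $\operatorname{Re}\rho(1-z_a)\ge-1/2$, and so $|w_a|\le1$. Hence, on $\mathbb D_\rho$,
$$|u_a|\le m/\rho,\qquad|\chi_a|\le\min\{2,\,m|\gamma_\rho(z_a)|\}.\tag{9}$$

Taylor's theorem gives $|w_a^k-1+k\gamma_\rho(z_a)|\le k^2|\gamma_\rho(z_a)|^2$ there. By (8) in one variable, $\|w_a^k\|_{4\rho}\le Cm^2$ for $k\le m$. Therefore
$$\|u_a\|_{4\rho}\le Cm^3/\rho=o(1).\tag{10}$$

Let $v(z)$ be a holomorphic left Perron eigenvector of $A(z)$ with $v(\mathbf 1)=\varpi_A$. Let $r(z)$ be a holomorphic right Perron eigenvector of $B(z)$ with $r(\mathbf 1)=\mathbf 1$. A tilde denotes evaluation at $\tilde z$. By (9) and (10), the functions $\tilde v,\tilde r,\tilde\beta_A,\tilde\beta_B$ are holomorphic near $\mathbb D_\rho$. They are within $o(1)$ of their values at $\mathbf 1$, both uniformly on $\mathbb D_\rho$ and in $\|\cdot\|_{4\rho}$.

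Define the daily mismatch and the spreading profiles by
$$\Delta=\big(\tilde\beta_A/\tilde\beta_B-1\big)\prod_a\chi_a^2,\qquad g_n=\Gamma_{R_n}^5 .$$
The rates and covariances agree, so $\beta_A/\beta_B-1$ vanishes to third order at $\mathbf 1$. It follows that
$$|\Delta g_n|\le Cm^{2d+3}S_n^{-3}\,|\Gamma_{S_n}|^2\quad\text{on }\mathbb T_{S_n}.\tag{11}$$
If $R_n\le\rho$, this follows from (9) and $|g_n|\le C$. If $R_n>\rho$, use $(1-z_a)\gamma_R(z_a)=(1-\gamma_R(z_a))/R$ to get $|u_a\Gamma_{R_n}|\le C/R_n$, and apply this to three of the five factors of $g_n$.

#### A.4.3 The plan

We have $g_0=1$ and
$$\frac{g_{n-1}}{g_n}=\prod_a\Big(1+(R_n-R_{n-1})(1-z_a)\gamma_{R_{n-1}}(z_a)\Big)^5=1+\sum_a(1-z_a)h_{n,a}.\tag{12}$$
Here the $h_{n,a}$ are obtained by expanding the product and assigning each nonconstant term to one of its factors $1-z_a$. They satisfy $|h_{n,a}|\le C/(\ell\sqrt n)$ on $\mathbb D_{S_n}$.

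For each crowd phase $i$, fix a possible successor $i^*$. If the step on day $t$ leads from $i$ to $(i',y)$, set
$$Z_{t,a}=\left(\frac{\mathbf 1\{(i',y)=(i^*,0)\}}{B(i;i^*,0)}-\frac{\mathbf 1\{(i',y)=(i^*,e_a)\}}{B(i;i^*,e_a)}\right)\frac{\tilde\beta_B\,\tilde r_i}{\tilde r_{i^*}} .$$
For each $z\in\mathbb D_\rho$, these are uniformly bounded martingale differences under $p_B$. They also satisfy
$$\sum_{i',y}B(i;i',y)\,z^y\,\tilde r_{i'}Z_{t,a}=(1-z_a)\,\tilde\beta_B\,\tilde r_i .\tag{13}$$

For $1\le s\le t\le T$, put
$$M_{s,t}=\prod_{k=s+1}^t\Big(1+\sum_ah_{k-s,a}Z_{k,a}\Big),\qquad F_{s,t}=\Delta\,g_{t-s}\,M_{s,t}.$$
With a constant $C_*$ fixed below, let
$$\kappa=C_*m^{2d+3}\sum_{n=0}^{T-1}S_n^{-3}\,\Gamma_{2S_n}.$$
Splitting the sums at $n=\rho^2\ell^2$ gives $\sum_nS_n^{-3}\le C\ell^2/\rho$ and $\sum_{n<T}S_n^{-2}\le C\ell^3$. Thus $\|\kappa\|\le C/\ell\le1/8$ for large $T$, and $\sum_x|x|\kappa_x\le C\ell^{2d+6}$.

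The plan for a history $H$ of length $t$ is
$$f_0=\Gamma_{8\rho}^m\,\frac{1-4\|\kappa\|}{1-4\kappa},\qquad f_t=f_0+\sum_{s=1}^tF_{s,t}f_{s-1},\qquad\pi_H=f_t\,\tilde r_{i_t}\,\tilde v .\tag{14}$$
The series $f_0$ is a probability generating function with mean at most $C\ell^{2d+7}$. Expanding the geometric series shows that
$$\kappa f_0\ll f_0/4.\tag{15}$$

#### A.4.4 Good histories and positivity

Call a history of length $t<T$ *good* if
$$\langle|M_{s,t'}|\rangle_{S_{t'+1-s}}\le C_0\qquad\text{for all }1\le s\le t'\le t .$$

Fix $z$ on the torus in this average. We have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ and $\sum_{n\le T}1/(\ell^2n)\le2/\ell$. Hoeffding's lemma for martingale differences then gives
$$\mathbb E_B|M_{s,t'}(z)|^m\le e^{Cm^2/\ell}\le C^m .$$
By Jensen's and Markov's inequalities, a large constant $C_0$ makes each condition fail with probability at most $e^{-m}\le T^{-4}$. A union bound proves property 1.

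Let $H$ be good and of length $t$. One more factor changes $|M_{s,t}|$ by at most a constant multiple. So (8) and (11) show that, for a suitable constant $C_*$ and *every* one-day extension of $H$,
$$F_{s,t+1}\ll C_*m^{2d+3}S_{t+1-s}^{-3}\,\Gamma_{2S_{t+1-s}}\qquad(1\le s\le t+1).$$
These majorants sum to at most $\kappa$. Induction using (14) and (15) now gives
$$f_{t+1}-f_0\ll\tfrac32\kappa f_0\ll\tfrac12f_0.\tag{16}$$
The same induction in norm gives $f_{t+1}=\Gamma_{8\rho}^m\hat f_{t+1}$ with $\|\hat f_{t+1}\|\le3/2$.

We have $\|\tilde r_i\tilde v_j-\varpi_A(j)\|_{8\rho}=o(1)$, and $f_0$ is $\Gamma_{8\rho}$ times a series with nonnegative coefficients. By (7) and (16), each entry of every $\pi_H$ in the plan has coefficients between $0$ and those of $2f_0$.

At $z=\mathbf 1$ we have $\tilde z=\mathbf 1$ and $\Delta=0$, so $\pi_H(\mathbf 1)=\varpi_A$. Thus $\pi_H$ is a probability distribution, and property 3 holds.

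#### A.4.5 The defect

Let $H$ be good, of length $t$, and with last phase $i$. The series $f_{t+1}$ is affine in the new martingale differences:
$$f_{t+1}=f'+\sum_aZ_{t+1,a}f''_a,$$
where $f'$ and $f''_a$ are determined by $H$.

By (12), substituting $1-z_a$ for $Z_{t+1,a}$ turns $F_{s,t+1}$ into $F_{s,t}$ for each $s\le t$. Also $F_{t+1,t+1}=\Delta$. Therefore
$$f'+\sum_a(1-z_a)f''_a=(1+\Delta)f_t .$$
Combining this with (13) and the eigenvector equations at $\tilde z$, we obtain
$$\begin{aligned}N_H-\pi_HA={}&f'\,\big((B(z)-B(\tilde z))\tilde r\big)_i\,\tilde v\;-\;f_t\,\tilde r_i\,\tilde v\,\big(A(z)-A(\tilde z)\big)\\&+f_t\,\tilde r_i\,(\tilde\beta_A-\tilde\beta_B)\Big(\prod_a\chi_a^2-1\Big)\tilde v .\end{aligned}$$

We have $z_a-\tilde z_a=-(1-z_a)w_a^m$ and $\chi_a-1=-w_a^m$. Hence each of $A(z)-A(\tilde z)$, $B(z)-B(\tilde z)$ and $\prod_a\chi_a^2-1$ has the form $\sum_aw_a^mE_a$ with $\|E_a\|\le\ell^C$. For the two matrices, this follows by telescoping each monomial and using (10) and condition 2.

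The series $f'$ is the conditional mean of $f_{t+1}$. So $f'$, like $f_t$, is $\Gamma_{8\rho}^m$ times a series of norm at most $3/2$. Finally,
$$w_a\,\gamma_{8\rho}(z_a)=\tfrac18\big(1-\gamma_{8\rho}(z_a)\big)\gamma_\rho(z_a)$$
has norm at most $1/4$. The defect is therefore at most $\ell^C4^{-m}\le T^{-3}$. This proves property 2 and completes the proof of Lemma 9. ∎

#### A.4.6 The infinite horizon

**Epochs.** Fix a large $k_0$, and use consecutive epochs of lengths $2^k$ for $k\ge k_0$. Draw $i_0\sim\varpi_B$ independently of everything else.

In epoch $k$, simulate Algorithm 1 with the plan of Lemma 9 for $T=2^k$, continuing from the current simulated phase. For now, treat $V$ as a counter. At the start of the epoch, reset it to a value $V^{(k)}$ drawn from the new plan conditioned on the user's phase.

All the plans have phase marginal $\varpi_A$, so resetting preserves (1) with $\varepsilon=0$. By Theorem 1, the simulation aborts in epoch $k$ with probability at most $2^{-k}$. By Markov's inequality, the probability of drawing $|V^{(k)}|>k^{2d+9}$ is at most $C/k^2$. Choose $k_0$ so that all these probabilities sum to at most $\delta/4$.

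**A reserve.** The resets must be backed by real comments. Let $b_t=(\ln t)^{2d+10}/t$. From a large day $t_0$ on, when the simulated step leads from $i$ to $(i^*,e_a)$, withhold that day's post with probability $b_t/B(i;i^*,e_a)$. Let $K_t\in\mathbb Z_+^d$ count the posts withheld by day $t$.

Applied to a true crowd history, this moves mass $b_t$ from $(i^*,e_a)$ to $(i^*,0)$ for each $a$. The relative entropy with respect to $B$ is at most $C\sum_{t\ge t_0}b_t^2$. By Pinsker's inequality, a large $t_0$ makes the total variation distance at most $\delta/4$.

Under the same law, $K_{t,a}$ is a sum of independent Bernoulli variables. Almost surely, it is asymptotic to $(\ln t)^{2d+11}/(2d+11)$. So there is a constant $K_*$ such that, with probability at least $1-\delta/4$,
$$K_{t,a}+K_*\ge k^{2d+10}\quad\text{at the start of every epoch }k\text{, for every }a .$$
Choose $L$ so that $X_0\ge K_*\mathbf 1$ with probability at least $1-\delta/4$.

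**The mechanism.** Post the thinned counts, oldest comments first. If the simulation aborts or asks for comments that have not been written, post everything and stop delaying. Until then,
$$Q_t=X_0+K_t+\sum_{k\text{ begun by day }t}\big(\text{latest value of }V\text{ in epoch }k-V^{(k)}\big).$$

Outside the exceptional events above, the right side is always nonnegative. By (1), those events have total probability at most $3\delta/4$. On their complement, the law of the output is dominated by that of the thinned crowd. Hence $P(E)\le P_B(E)+\delta$ for every event $E$.

Taking expectations in the formula for $Q_t$, and using (1) and property 3, gives
$$\mathbb E|Q_t|\le|\lambda|L+d\sum_{s\le t}b_s+C\sum_{k\text{ begun by day }t}k^{2d+7}\le C_\delta+C(\ln t)^{2d+11}.$$
Almost surely, either the mechanism stops delaying or each pseudonym posts infinitely often. So every comment is released. ∎

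### A.5 Proof of Theorem 5 (Covariance Cannot Be Hidden Alone)

Suppose that $P$ and $P_B$ are not mutually singular. By the Lebesgue decomposition, there is an event $E$, determined by $Y$ and of positive probability, given which the law of $Y$ is absolutely continuous with respect to $P_B$. Given $E$, the law of $X$ is absolutely continuous with respect to its unconditional law.

The central limit theorem of a source survives any absolutely continuous change of measure. To see this, approximate the density in $L^1$ by a function of finitely many days, and condition on those days. This is Rényi's mixing argument [16]. Hence, given $E$,
$$\frac{X_t-\lambda t}{\sqrt t}\Rightarrow\mathcal N(0,\Sigma_A),\qquad\frac{Y_t-\lambda t}{\sqrt t}\Rightarrow\mathcal N(0,\Sigma_B).$$

The pair is tight, so it has a joint limit $(G,G')$ along a subsequence. Since $Y_t\le X_t$, we have $G'\le G$ almost surely. Both vectors have mean zero, so $G=G'$. Thus $\Sigma_A=\Sigma_B$, a contradiction. The argument did not use that the mechanism is online. ∎

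### A.6 Proof of Corollary 6 (Privacy and the Adoption Rate)

Theorem 5 or Theorem 3 supplies an event with $P(E)=1$ and $P_B(E)=0$. Privacy on this event requires $1\le e^\varepsilon\alpha+\delta$, which is the lower bound.

For the upper bound, take $L=0$. The user privately simulates an independent copy of $B$, and an adopter simulates an independent copy of $A$. Each posts so that $Y_t$ is the coordinatewise minimum of the real and simulated cumulative counts.

Both mechanisms are valid, and $P=P'$. Thus
$$P(E)\le\frac{1-\delta}{\alpha}\cdot\alpha P'(E)+\delta\qquad\text{for every }E .$$
The two cumulative counts have equal means and variances $O(t)$, so $\mathbb E|Q_t|=O(\sqrt t)$. ∎
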